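\documentclass[10pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PP}{\mathrm{P}}
\newcommand{\EE}{\mathrm{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}

\title{Optimal Analytic Permutation Bounds for Local Spatial Autocorrelation
with Sparse and Non-binary Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Local indicators of spatial association are usually tested by simulating
permutations. Kashlak and Yuan replaced the simulation by a tail bound that
uses only the mean and variance of the data. Their theorem is restricted to
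binary weights and is weak when a vertex has few neighbours. We study the best
possible bound of this kind, the worst-case permutation p-value $Q$. For
arbitrary real weights on $N$ vertices and every threshold, we prove that
$e^{-R}/(4N^2)\le Q\le e^{-\kappa_NR}$, where $R$ is a rate--distortion
function of the weights and $\kappa_N=\log N!/(N\log N)$ is optimal. For
binary weights, we determine $Q$ itself up to an absolute constant factor,
simultaneously for all sample sizes, neighbourhood sizes and thresholds. For
sparse neighbourhoods the answer is a staircase, and for bounded degree we find
its exact leading constant. As a consequence, the normal p-value is valid up to
a constant factor for all data if and only if the neighbourhood size is
$N/2+O(N^{3/4})$.
\end{abstract}

\tableofcontents

\section{Introduction}

Suppose that 337 of Canada's 338 electoral districts report the same result and
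one reports something else. At an adjacent district with five neighbours, local
Moran's index then lies more than eight standard deviations from its
permutation mean. Yet the permutation p-value is $5/337$, the chance that the
odd district is placed among those five. How much significance can a
standardized statistic guarantee on a given map? This article answers the
question with matching upper and lower bounds that hold in finite samples.

The common local indicators of spatial association (LISA) are all instances of
the local gamma index \citep{ANSELIN1995}. To avoid simulating its permutation
law at each vertex, \citet{KY2020} proved a sub-Gaussian bound for it, building
on Khintchine inequalities for dependent signs \citep{KMS2020,HS2020}. The data
enter their bound only through a mean and a variance. Two problems remained.
The weights must be binary, which excludes inverse distances and shared border
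lengths, and the non-binary case was left as future work. Also, the bound is
close to one for the small neighbourhoods found on real maps. A beta correction
was offered for the second problem, but Section~\ref{sec:example} shows that it
is not an upper bound in finite samples.

Our approach is to estimate the largest tail probability over all data sets
with a given mean and variance. Every bound of the above kind is at least this
large. Theorem~\ref{thm:general} finds its exponent for arbitrary real weights,
with explicit error terms and no regularity assumptions.
Theorem~\ref{thm:binary} finds the probability itself for binary weights, up to
an absolute constant factor. The estimate is uniform from a single neighbour to
half of the map, so no bound using the same information can improve on it by
more than a constant, at any choice of the parameters.

Section~\ref{sec:methods} sets up the test and reviews earlier bounds. The
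results are stated in Section~\ref{sec:theory} and illustrated in
Section~\ref{sec:example}. Proofs are in Appendix~\ref{app:proofs}, and the
normal approximation is treated in Appendix~\ref{app:gauss}.

\section{Methods for bounding the permutation p-value}
\label{sec:methods}

\subsection{The local gamma index}

Let $y_1,\ldots,y_n$ be observed at the vertices of a graph with weight matrix
$W$, and let $\lambda(\cdot,\cdot)$ be a real function. Fix a vertex $i$ and
relabel the other vertices $1,\ldots,N$, where $N=n-1\ge2$. Write
$w_l=w_{i,l}$ and $\lambda_l=\lambda(y_i,y_l)$, and assume that neither vector
is constant. The conditional permutation test compares the local gamma index
$\sum_lw_l\lambda_l$ with $\gamma(\pi)=\sum_lw_l\lambda_{\pi(l)}$, where $\pi$
is uniform on the symmetric group $\mathbb{S}_N$ and the data are held fixed.

Let $\bar w$ and $\bar\lambda$ be the means of the two vectors, and put
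$$
 s^2=\frac1N\sum_{l=1}^N(\lambda_l-\bar\lambda)^2,\qquad
 \sigma^2=\sum_{l=1}^N(w_l-\bar w)^2,\qquad
 a_l=\frac{\lambda_l-\bar\lambda}{s\sqrt N}.
$$
We work with the standardized index
$$
 S=\frac{\gamma(\pi)-N\bar w\bar\lambda}{s\sqrt N}=\sum_{l=1}^Nw_la_{\pi(l)}.
$$
It has mean zero and variance $\sigma^2/(N-1)$, and $S/\sigma$ is the sample
correlation between the weights and the permuted data. For $0<t\le\sigma$, the
\emph{worst-case p-value} is
$$
 Q_w(t)=\max\Big\{\PP(S\ge t)\;:\;\sum_la_l=0,\ \sum_la_l^2=1\Big\}.
$$
Replacing $a$ by $-a$ shows that the worst case of $\PP(|S|\ge t)$ lies between
$Q_w(t)$ and $2Q_w(t)$, so we treat only the upper tail. Throughout,
$$
 \rho=\sigma^2-t^2 .
$$
For binary weights with $m$ ones we write $p=m/N$ and $q=1-p$, so that
$\sigma^2=Npq$. The letters $c$ and $C$ denote positive absolute constants that
may change from line to line, and $A\asymp B$ means $cB\le A\le CB$.

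\subsection{Earlier analytic bounds}

In this notation, the Local Gamma Index theorem of \citet{KY2020} states that,
for binary weights with $m\le N/2$,
\begin{equation}\label{eq:KY1}
 \PP(|S|\ge t)\le u_t:=\exp\{-pt^2/(2q^2)\}.
\end{equation}
(The case $N=2$ shows that the two-sided form needs a prefactor.) Its second
part replaces $u_t$ by the beta-corrected value
\begin{equation}\label{eq:KY2}
 \sqrt{\frac{\alpha}{\pi}}\int_0^{u_t}y^{\alpha-1}(1-y)^{-1/2}\,dy,
 \qquad\alpha=q/p^2 .
\end{equation}

Better bounds follow from the Hoeffding inequalities for exchangeable variables
of \citet{BARBER2024} and \citet{LEEKIM2026}. The latter is the strongest
result of this type that we know of. For weights in $[0,1]$ it gives
\begin{equation}\label{eq:LK}
 Q_w(t)\le\exp(-2t^2/\Gamma_N),\qquad \Gamma_N=1+\tfrac{3}{2N}+O(N^{-2}),
\end{equation}
which does not improve as the neighbourhood becomes sparse. Lee and Kim also
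show that two-valued data maximize the moment generating function when the
weights are binary. Bernstein-type bounds
\citep{BM2015,POLACZYK2023,BARBER2024} additionally use the range of the data.
They can be smaller than $Q_w(t)$ for a particular light-tailed data set, but
not uniformly over data sets.

For binary weights, \citet{HE2019} view the p-value as the fraction of permuted
weight vectors lying in a spherical cap. They observe that a supremum over the
centre of the cap would be a conservative p-value, which they are generally
unable to compute, and they study averages instead. For independent random
signs, the analogous supremum is at most a constant times the normal tail
\citep{PINELIS1994,BD2015}.

\section{Theory}
\label{sec:theory}

\subsection{Arbitrary real weights}

For $\beta\ge0$ and a probability measure $\nu$ on $[\min_lw_l,\max_lw_l]$, let
\begin{equation}\label{eq:rate}
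 Z_l=\int e^{-\beta(w_l-u)^2}\nu(du),\qquad
 L(\beta,\nu)=\beta\rho+\sum_{l=1}^N\log Z_l,\qquad
 R_w(t)=-\inf_{\beta\ge0}\max_\nu L(\beta,\nu).
\end{equation}
This is the classical variational formula for $N$ times the rate--distortion
function of the empirical law of the weights, at mean squared error $\rho/N$
\citep{BERGER1971,BLAHUT1972}. The function $R_w$ depends on the map alone, so
it can be tabulated before any data are seen.

\begin{theorem}[Local gamma index, real weights]\label{thm:general}
Let $w\in\real^N$ be non-constant and let $\kappa_N=\log N!/(N\log N)$. For
every $0<t\le\sigma$,
\begin{equation}\label{eq:general}
 \frac{1}{4N^2}\exp\{-R_w(t)\}\;\le\;Q_w(t)\;\le\;\exp\{-\kappa_NR_w(t)\}.
\end{equation}
Furthermore, with $d_w=\max_l|w_l-\bar w|$, for $0<t<\sigma$ and
$0<\varepsilon<1$,
\begin{equation}\label{eq:dimfree}
 Q_w\big((1-\varepsilon)t\big)\ge
 \exp\Big\{-\Big(1+\frac{9d_w^2}{\varepsilon^2t^2}\Big)\big(R_w(t)+\log2\big)\Big\}.
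\end{equation}
\end{theorem}

We have $\kappa_N\ge\max\{1/2,\,1-1/\log N\}$. Hence \eqref{eq:general} gives
$-\log Q_w(t)\sim R_w(t)$ along any sequence of weights and thresholds for
which $Q_w(t)$ decays faster than every power of $N$. Inequality
\eqref{eq:dimfree} has no factor depending on $N$. It shows that $R_w$ is also
the right exponent at larger p-values, up to a small relative change in $t$,
provided that no single weight is comparable to $t$.

\begin{remark}[Both error terms are needed]\label{rmk:sharp}
For every $N$, the upper bound in \eqref{eq:general} is an equality when the
weights are distinct and $t=\sigma$. Thus $\kappa_N$ cannot be increased. In
the lower bound, $4N^2$ cannot be replaced by $CN^\theta$ with $\theta<1$.
\end{remark}

For a fixed finite alphabet with fixed proportions, asymptotic counts of the
sequences in a distortion ball are classical \citep{ZYW1997}. In
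Theorem~\ref{thm:general} the weights may all be distinct, live on many scales,
or be almost all zero. The upper bound combines the usual converse argument of
lossy coding, as in \citet{KV2012}, with the permanent inequality of
\citet{BC2024}, from which $\kappa_N$ comes. The lower bounds use Shannon's
idea of a random centre. To lose only a factor $4N^2$, we fix one coordinate of
that centre and apply the Efron--Stein inequality.

\begin{corollary}[Closed form]\label{cor:subg}
If $N^{-1}\sum_le^{u(w_l-\bar w)}\le e^{\tau^2u^2/2}$ for all real $u$, then
$Q_w(t)\le\exp\{-\kappa_Nt^2/(2\tau^2)\}$.
\end{corollary}

For weights in $[0,1]$, Hoeffding's lemma allows $\tau=1/2$. This already gives
$Q_w(t)\le e^{-t^2}$, which is at most $u_t$ for binary weights with
$p\le1/2$. For binary weights the inequality of \citet{KS1998} allows
$2\tau^2=(q-p)/\log(q/p)$. As $p\to0$, the coefficient of $t^2$ then grows like
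$\log(1/p)$, whereas it is about $p/2$ in \eqref{eq:KY1} and about $2$ in
\eqref{eq:LK}.

\subsection{Binary weights}

For binary weights we can remove both error terms. Replacing $w$ by $\one-w$
leaves $Q_w$ unchanged, so it suffices to treat $m\le N/2$. Let
$h(v)=-v\log v-(1-v)\log(1-v)$ and
$$
 \psi(\rho)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{-\rho(1-\cos\phi)}\,d\phi
 \le\min\Big\{1,\sqrt{\frac{\pi}{8\rho}}\Big\}.
$$
Thus $\psi(\rho)=e^{-\rho}I_0(\rho)$, with $I_0$ the modified Bessel function.

\begin{theorem}[Local gamma index, binary weights]\label{thm:binary}
Let $w$ be binary with $1\le m\le N/2$ ones and let $0<t\le\sigma$. Let
$x\in[0,m)$ be the solution of
$$
 \frac{x(N-x)}{N}=\frac{m(N-m)}{N}-t^2,
$$
and put $v=x/N$, $j=\max\{1,\lceil x\rceil\}$ and $\delta=j-x$. Then
\begin{equation}\label{eq:binary}
 Q_w(t)\;\asymp\;\frac{\binom Nj}{\binom Nm}\cdot
 \frac1{1+\delta N/j}\cdot\frac1{\sqrt{1+vt^2}},
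\end{equation}
with constants that do not depend on $N$, $m$ or $t$. Furthermore,
\begin{equation}\label{eq:explicit}
 Q_w(t)\le\binom Nm^{-1}e^{Nh(v)}\,\psi(\rho).
\end{equation}
\end{theorem}

The last factor in \eqref{eq:binary} is the analogue of the missing factor in
Hoeffding's inequality \citep{TALAGRAND1995}. The middle factor matters only
when $v$ is small, as it always is on a sparse map. It produces a staircase:
each time $x$ falls below an integer, $Q_w$ drops by a factor of order $j/N$,
following a Chebyshev-type decay in $\delta$. Our examples attaining this order
have at most three data values, and on a step all three are used. The constants
that our proof gives in \eqref{eq:binary} are very large, so
\eqref{eq:explicit} is the formula to use numerically.

On maps of bounded degree, the staircase persists for real weights, and for
binary weights its height can be found exactly.

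\begin{proposition}[Bounded degree]\label{prop:degree}
Fix $|w_1|\ge\cdots\ge|w_m|>0$, set the other weights to zero, and let
$N\to\infty$. Fix $t>0$ and $1\le r\le m$ with
$\sum_{l<r}w_l^2<t^2<\sum_{l\le r}w_l^2$. Then $N^rQ_w(t)$ stays bounded away
from zero and infinity. If $w_1=\cdots=w_m=1$ and $1/(t^2-r+1)$ is not an
integer, then
$$
 N^rQ_w(t)\longrightarrow
 \Big\lfloor\frac1{t^2-r+1}\Big\rfloor\frac{m!}{(m-r)!}.
$$
\end{proposition}

\subsection{Consequences for testing LISA}

\begin{corollary}[Moran's and Geary's statistics]\label{cor:lisa}
Let $\hat r\ne0$ be the correlation, over the vertices $l$ other than $i$,
between $w_l$ and $y_l$ for local Moran's index (with $y_i\ne\bar y$), or
between $w_l$ and $(y_i-y_l)^2$ for local Geary's statistic. The two-sided
permutation p-value is at most $2\exp\{-\kappa_NR_w(\sigma|\hat r|)\}$. For
binary weights it is also at most twice the right side of \eqref{eq:explicit}
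at $t=\sigma|\hat r|$. For each of the two statistics, the worst case $Q_w(t)$
is attained by some data set.
\end{corollary}

Theorem~\ref{thm:binary} also tells us when a z-score can be trusted without
assumptions on the data. Let $\bar\Phi$ be the standard normal upper tail.

\begin{corollary}[Normal p-values]\label{cor:gauss}
For binary weights with $1\le m\le N/2$,
$$
 c\exp\Big\{c\frac{(N-2m)^4}{N^3}\Big\}\le
 \sup_{0<t\le\sigma}\frac{Q_w(t)}{\bar\Phi(t\sqrt{N-1}/\sigma)}
 \le C\exp\Big\{C\frac{(N-2m)^4}{N^3}\Big\}.
$$
In particular, a constant multiple of the normal tail bounds the permutation
tail for all data if and only if $N-2m=O(N^{3/4})$.
\end{corollary}

\section{Numerical Example}
\label{sec:example}

We return to a vertex with $m=5$ neighbours among $N=337$ other districts. Let
$k$ of the $\lambda_l$ equal one and the rest zero, and suppose that all $k$
are observed at neighbours. Then $t^2=kq^2/(1-k/N)$, and the exact one-sided
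p-value is $\binom mk/\binom Nk$. Table~\ref{tab:example} evaluates the bounds
at this $t$.

\begin{table}[ht]
\centering
\begin{tabular}{ccccccc}
\hline
$k$ & z-score & Exact & Bound \eqref{eq:explicit} & Bound \eqref{eq:LK}
 & Bound \eqref{eq:KY1} & Formula \eqref{eq:KY2}\\
\hline
1 & 8.1 & $1.48\times10^{-2}$ & $1.59\times10^{-2}$ & $0.14$ & $0.993$ & $<10^{-15}$\\
2 & 11.5 & $1.77\times10^{-4}$ & $1.95\times10^{-4}$ & $0.02$ & $0.985$ & $<10^{-30}$\\
3 & 14.2 & $1.58\times10^{-6}$ & $1.84\times10^{-6}$ & $0.003$ & $0.978$ & $<10^{-44}$\\
\hline
\end{tabular}
\caption{\label{tab:example}Exact p-values and analytic values for $N=337$ and $m=5$.}
\end{table}

Although \eqref{eq:explicit} holds for every data set, it is within $17\%$ of
the exact value in these three cases. The last column uses the fact that
\eqref{eq:KY2} is at most $e^{-t^2/(2pq)}/\sqrt{\pi\alpha(1-u_t)}$. It falls far
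below the exact p-value, so the beta correction is an approximation and not a
bound. This agrees with the revised version of \citet{KMS2020}, where the
underlying proposition is described as asymptotic.

\section{Discussion and Open Problems}

Our optimality statements concern bounds that see the data only through their
mean and variance. A bound using more of the data can do better on a particular
sample, and we have not treated the global gamma index.

For binary weights, what remains is to find good numerical constants in
\eqref{eq:binary}. For real weights, we have determined the exponent but not
the probability up to a constant factor. Remark~\ref{rmk:sharp} shows that
$e^{-R_w}$ is not accurate enough for that purpose. We also do not know the
best power of $N$ in the lower bound of \eqref{eq:general}, which lies between
one and two.

\appendix

\section{Proofs}
\label{app:proofs}

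\subsection{Proofs for real weights}

Write $w_\pi=(w_{\pi(1)},\ldots,w_{\pi(N)})$. Then $S$ has the law of
$\langle a,w_\pi\rangle$.

\begin{lemma}\label{lem:ball}
For $y\ge0$ let $\tilde Q(y)=\max_{\zeta\in\real^N}\PP(\|w_\pi-\zeta\|^2\le y)$.
Then $\tilde Q$ is a right-continuous step function, and
$Q_w(t)=\tilde Q(\rho)$ for $0<t\le\sigma$.
\end{lemma}

\begin{proof}
There are finitely many sets of rearrangements, and each has a smallest
enclosing closed ball. This gives the first claim. Projecting $\zeta$ onto the
hyperplane $\sum_l\zeta_l=N\bar w$ does not increase its distance to any
$w_\pi$. We may therefore take $\zeta=\bar w\one+ua$ with $u\ge0$ and $a$ a
unit vector of sum zero, and then
$$
 \|w_\pi-\zeta\|^2=\sigma^2+u^2-2u\langle a,w_\pi\rangle .
$$
If this is at most $\sigma^2-t^2$, then $u>0$ and
$\langle a,w_\pi\rangle\ge(u^2+t^2)/(2u)\ge t$. For $u=t$, it is at most
$\sigma^2-t^2$ exactly when $\langle a,w_\pi\rangle\ge t$.
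\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Write $R=R_w(t)$ and translate the weights so that $\bar w=0$. The function $L$
is continuous, convex in $\beta$ and concave in $\nu$, and $\nu$ ranges over a
weakly compact convex set. Taking $\beta=0$ gives $R\ge0$. The empirical law of
the weights has $Z_l\ge1/N$, so
\begin{equation}\label{eq:coercive}
 \max_\nu L(\beta,\nu)\ge\beta\rho-N\log N ,
\end{equation}
and $R\le N\log N$.

\emph{The upper bound.} Fix $\beta$ and let $\nu$ maximize $L(\beta,\cdot)$.
Differentiating along the segment from $\nu$ to a point mass at $u$ gives
\begin{equation}\label{eq:kkt}
 g(u):=\sum_{l=1}^N\frac{e^{-\beta(w_l-u)^2}}{Z_l}\le N
\end{equation}
for $u\in[\min_lw_l,\max_lw_l]$. The same holds for all real $u$, since each
term decreases as $u$ moves away from this interval. Corollary~1.14 of
\citet{BC2024}, at the exponent $1/\kappa_N$, states that a nonnegative
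$N\times N$ matrix satisfies
$$
 \sum_{\pi\in\mathbb S_N}\prod_{k=1}^NA_{k,\pi(k)}\le
 \prod_{k=1}^N\Big(\sum_{l=1}^NA_{k,l}^{1/\kappa_N}\Big)^{\kappa_N}.
$$
Given $\zeta$, apply this with
$A_{k,l}=(e^{-\beta(w_l-\zeta_k)^2}/Z_l)^{\kappa_N}$. By \eqref{eq:kkt}, the
right side is at most $N^{N\kappa_N}=N!$. Each $\pi$ with
$\|w_\pi-\zeta\|^2\le\rho$ contributes at least $e^{-\kappa_NL(\beta,\nu)}$ to
the left side. Hence $\tilde Q(\rho)\le e^{\kappa_NL(\beta,\nu)}$, and we take
the infimum over $\beta$.

\emph{The lower bound in \eqref{eq:general}.} By the minimax theorem
\citep{SION1958}, there is one measure $\nu$ such that
\begin{equation}\label{eq:minimax}
 L(\beta,\nu)\ge-R\quad\text{for all }\beta\ge0 .
\end{equation}
Let $U_1,\ldots,U_N$ be independent with law $\nu$, and put $X_l=(w_l-U_l)^2$
and $T=\sum_lX_l$. Inequality \eqref{eq:minimax} says that
$\EE e^{-\beta(T-\rho)}\ge e^{-R}$ for all $\beta$, so
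$\operatorname{ess\,inf}T\le\rho$. By Lemma~\ref{lem:ball} we can fix
$\rho'>\rho$ with $\tilde Q(\rho')=Q_w(t)$.

Fix $l$ and use the random centre with $\zeta_l=w_l$ and $\zeta_k=U_k$ for
$k\ne l$, independently of $\pi$. For every $\pi$ with $\pi(l)=l$, the squared
distance $\|w_\pi-\zeta\|^2$ has the law of $T-X_l$. Averaging over $\zeta$
gives
\begin{equation}\label{eq:plant}
 Q_w(t)\ge N^{-1}\,\PP(T-X_l\le\rho').
\end{equation}
If $\PP(T\le\rho')\ge1/2$, we are done, because $R\ge0$. Otherwise, let
$\PP_\beta$ have density $e^{-\beta T}/\prod_kZ_k$ with respect to $\PP$. The
$U_k$ remain independent under $\PP_\beta$. The probability
$\PP_\beta(T\le\rho')$ is continuous in $\beta$, and it tends to one as
$\beta\to\infty$ because $\operatorname{ess\,inf}T<\rho'$. Choose $\beta$ so
that it equals $1/2$.

Let $T^{(l)}$ be $T$ with $U_l$ resampled under $\PP_\beta$. The Efron--Stein
inequality \citep[Theorem~3.1]{BLM2013}, applied to the indicator of
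$\{T\le\rho'\}$, gives
$$
 \frac14\le\sum_{l=1}^N\PP_\beta(T>\rho'\ge T^{(l)})
 \le\sum_{l=1}^N\PP_\beta(T>\rho'\ge T-X_l).
$$
Take an $l$ whose term on the right is at least $1/(4N)$. Then
$$
 \PP(T-X_l\le\rho')\ge
 \Big(\prod_kZ_k\Big)\EE_\beta\big[e^{\beta T};\,T>\rho'\ge T-X_l\big]
 \ge\frac{e^{L(\beta,\nu)}}{4N}\ge\frac{e^{-R}}{4N}.
$$
Together with \eqref{eq:plant}, this proves \eqref{eq:general}.

\emph{The lower bound \eqref{eq:dimfree}.} Now $\rho>0$, so by
\eqref{eq:coercive} the infimum in \eqref{eq:rate} is attained at some $\beta$.
Keep $\nu$ as in \eqref{eq:minimax}. Then $L(\beta,\nu)=-R$, the measure $\nu$
maximizes $L(\beta,\cdot)$, and $\beta$ minimizes $L(\cdot,\nu)$. We have
$\partial_\beta L=\rho-\EE_\beta T$ and $\EE_0T\ge\sigma^2>\rho$. Hence
$\beta>0$ and $\EE_\beta T=\rho$. It follows that the relative entropy of
$\PP_\beta$ with respect to $\PP$ equals $R$.

The function $g$ in \eqref{eq:kkt} satisfies $g\le N$ on $\real$ and
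$\int g\,d\nu=N$. Thus $g'=0$ almost everywhere with respect to $\nu$.
Integrating $ug'(u)$ gives $\sum_l\EE_\beta U_l(w_l-U_l)=0$, and therefore
$\sum_l\EE_\beta U_l^2=\sigma^2-\rho=t^2$. Since
$|X_l-w_l^2|\le3d_w|U_l|$, the variance of $T$ under $\PP_\beta$ is at most
$9d_w^2t^2$. For the event $A=\{T\le\rho+\varepsilon t^2\}$, Cantelli's
inequality and the data processing inequality give
$$
 \PP_\beta(A)\ge\Big(1+\frac{9d_w^2}{\varepsilon^2t^2}\Big)^{-1},\qquad
 \PP_\beta(A)\log\frac1{\PP(A)}\le R+\log2 .
$$
Finally, $\rho+\varepsilon t^2\le\sigma^2-(1-\varepsilon)^2t^2$, so the random
centre $\zeta=(U_1,\ldots,U_N)$ shows that $Q_w((1-\varepsilon)t)\ge\PP(A)$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rmk:sharp}]
For distinct weights, $Q_w(\sigma)=1/N!$. Also
$\sum_lZ_l\le\sup_u\sum_le^{-\beta(w_l-u)^2}\to1$ as $\beta\to\infty$. The
inequality of arithmetic and geometric means and \eqref{eq:coercive} then give
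$R_w(\sigma)=N\log N$, so the upper bound is attained.

Next take $w=(1,0,\ldots,0)$ and $t^2=\varepsilon\sigma^2$ with
$0<\varepsilon<1$. By \eqref{eq:rate}, $R_w$ is a convex function of $t^2$. The
point mass at $\bar w$ gives $R_w(0)=0$, and the empirical law gives
$R_w(\sigma)\le Nh(1/N)\le1+\log N$. Hence $e^{-R_w(t)}\ge(eN)^{-\varepsilon}$.
Chebyshev's inequality gives $Q_w(t)\le1/(\varepsilon(N-1))$. Taking
$\varepsilon<1-\theta$ and $N\to\infty$ proves the second claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:subg}]
Let $\bar w=0$ and $\beta=1/(2\tau^2)$. For every $\nu$,
$$
 \frac1N\sum_le^{\beta w_l^2}Z_l
 =\int e^{-\beta u^2}\frac1N\sum_le^{2\beta uw_l}\,\nu(du)\le1 .
$$
By Jensen's inequality, $L(\beta,\nu)\le\beta\rho-\beta\sigma^2=-\beta t^2$.
Thus $R_w(t)\ge t^2/(2\tau^2)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lisa}]
For Moran's index, $\lambda_l$ is a non-constant affine function of $y_l$. For
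Geary's statistic, it is a positive multiple of $(y_i-y_l)^2$. In both cases
the observed $|S|$ equals $\sigma|\hat r|$, so the p-value is at most
$2Q_w(\sigma|\hat r|)$. Every unit vector $a$ of sum zero occurs: take $y_l=a_l$
and $y_i=1$ for Moran, and $y_l=\sqrt{1+a_l}$ and $y_i=0$ for Geary.
\end{proof}

\subsection{Proofs for binary weights}

For $\xi\in\{0,1\}^N$ let $|\xi|$ be its number of ones. Let $M(N,m,\rho)$ be
the largest number of such vectors with $|\xi|=m$ in a closed ball of squared
radius $\rho$. By Lemma~\ref{lem:ball},
$$
 Q_w(t)=M(N,m,\rho)\Big/\binom Nm .
$$
We need three lemmas. The first collects standard estimates, the second is the
source of the staircase, and the third supplies the basic examples.

\begin{lemma}\label{lem:binom}
(i) If $\xi_l$ are independent Bernoulli variables with variances $V_l$, then
$$
 \Big|\EE\exp\Big(\ii\sum_l\phi_l\xi_l\Big)\Big|
 \le\exp\Big\{-\sum_lV_l(1-\cos\phi_l)\Big\},
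$$
and each value of $\sum_l\xi_l$ has probability at most
$\psi(\sum_lV_l)\le C(1+\sum_lV_l)^{-1/2}$.

(ii) Let $k\ge1$, $0<u\le1/2$ and $\mu=ku$. For integers $0\le r\le k$,
$$
 \PP(\mathrm{Bin}(k,u)=r)\ge(1+8r)^{-1/2}\exp\{-2(r-\mu)^2/\mu\}.
$$
\end{lemma}

\begin{proof}
For (i), use $|\EE e^{\ii\phi\xi_l}|^2=1-2V_l(1-\cos\phi)$ and Fourier
inversion. For (ii), use $\binom kr\ge e^{kh(r/k)}/\sqrt{1+8r}$
\citep[Chapter~10, Lemma~7]{MS1977}, and bound the relative entropy of
Bernoulli$(r/k)$ with respect to Bernoulli$(u)$ by $(r/k-u)^2/(u(1-u))$.
\end{proof}

\begin{lemma}\label{lem:sparse}
There is an absolute constant $v_0\in(0,1/40]$ with the following property. Let
$0<v\le v_0$, let $\eta_l$ be independent Bernoulli$(v)$ variables, and let
$z_l\le1/2$ be finitely many real numbers. Then
$X=\sum_l\{2z_l(\eta_l-v)-\frac45z_l^2\}$ satisfies
$$
 \PP(X\ge y)\le\frac{2v}y\quad(y>0),\qquad
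 \PP(X\ge0.9r)\le C2^{-r}v^{r+1}\quad(r=1,2,\ldots).
$$
\end{lemma}

\begin{proof}
Chebyshev's inequality gives
$\PP(X\ge y)\le4v\|z\|^2/(y+\frac45\|z\|^2)^2\le2v/y$.

For the second claim, let $\varepsilon=1/240$ and $\theta=60\log(1/v)$. Write
$X=X'+X''$, where $X'$ contains the terms with $z_l\le\varepsilon$. For such a
term,
$$
 \log\EE e^{2\theta z_l(\eta_l-v)}\le v(e^{2\theta z_l}-1-2\theta z_l)
 \le2v\theta^2z_l^2e^{2\theta\varepsilon}=2\sqrt v\,\theta^2z_l^2
 \le\tfrac45\theta z_l^2,
$$
provided that $v_0$ is small enough. Hence $\EE e^{\theta X'}\le1$ and
$\PP(X'\ge0.05r)\le v^{3r}\le2^{-r}v^{r+1}$.

It remains to bound $\PP(X''>0.85r)$. Suppose that $X''$ has $b$ terms, of
which $Y$ have $\eta_l=1$. Each of these $Y$ terms is at most $4/5$, and each
other term is at most $-\frac45\varepsilon^2$. Thus $X''>0.85r$ implies
$Y>17r/16+\varepsilon^2(b-Y)$. With $D=1+\varepsilon^{-2}$ and
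$k=\lfloor r/16\rfloor$, it follows that
$$
 Y\ge n_0:=\max\{r+1+k,\lceil b/D\rceil\}.
$$
Decrease $v_0$ so that $(eD)^{17}v_0\le2^{-16}$. Since $r+1\le16k+16$,
$$
 \PP(Y\ge n_0)\le\binom b{n_0}v^{n_0}\le(eDv)^{r+1+k}
 \le v^{r+1}(eD)^{16}2^{-16k}\le(2eD)^{16}2^{-r}v^{r+1}.\qedhere
$$
\end{proof}

\begin{lemma}\label{lem:twolevel}
For integers $N\ge1$ and $0\le j\le m\le N-j$, put $u=j/N$ and
$t_j^2=(m-j)(N-m-j)/N$. Then
$$
 M\Big(N,m,\frac{j(N-j)}N\Big)\ge\frac{c\binom Nj}{\sqrt{1+ut_j^2}}.
$$
\end{lemma}

\begin{proof}
By symmetry we may assume $m\le N/2$. The case $j=0$ is trivial, and for $j=m$
the ball centred at $p\one$ contains all $\binom Nm$ vectors. So let
$1\le j<m$, and define
$$
 k_*=\frac{m-j}{1-2u},\qquad f=\lfloor uk_*\rfloor,\qquad
 k=m-j+2f,\qquad g=j-f .
$$
Then $1\le k\le k_*\le N/2$ and $uk-f=(1-2u)(uk_*-f)\in[0,1)$. In particular,
$f\le uk\le j/2\le g$. Since $N-m-j\ge N(1-2u)/2$, we also have
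$t_j^2\ge k(1-2u)^2/2$.

Let $\zeta$ equal $1-u$ on the first $k$ coordinates and $u$ on the rest. For
an integer $0\le r\le\sqrt f$, consider the vectors with $f-r$ zeros among the
first $k$ coordinates and $g-r$ ones among the rest. They have $m$ ones, and
their squared distance from $\zeta$ is
$Nu^2+(1-2u)(j-2r)\le j(N-j)/N$. With $\omega=u/(1-u)$, their number is
$$
 n_r=e^{Nh(u)}\omega^{2r}\,\PP(\mathrm{Bin}(k,u)=f-r)\,
 \PP(\mathrm{Bin}(N-k,u)=g-r).
$$
Let $\mu=uk$ and $\mu'=j-\mu\ge\max\{1/2,f\}$ be the two binomial means. Then
$$
 |f-r-\mu|\le\min\{\mu,1+\sqrt\mu\}\le2\sqrt\mu,\qquad
 |g-r-\mu'|\le\max\{1,r\}\le2\sqrt{\mu'} .
$$
Lemma~\ref{lem:binom}(ii) gives
$n_r\ge ce^{Nh(u)}\omega^{2r}/\sqrt{(1+f)j}$, and part (i) gives
$\binom Nj\le Ce^{Nh(u)}/\sqrt j$. There are at least $\sqrt{1+f}$ values of
$r$, and $1-\omega^2\le4(1-2u)$. Summing the geometric series,
$$
 \sum_rn_r\ge c\binom Nj\min\Big\{1,\frac1{(1-2u)\sqrt{1+f}}\Big\}.
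$$
The lemma follows from $(1-2u)^2(1+f)\le1+uk(1-2u)^2\le1+2ut_j^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:binary}]
Note that $\rho=Nv(1-v)$ and $j\le m$. Put $B=\binom Nj/(1+\delta N/j)$. The
claim \eqref{eq:binary} is that $M(N,m,\rho)\asymp B/\sqrt{1+vt^2}$. For the
upper bounds, fix $a$, let $\zeta=p\one+ta$, and let
$$
 F=\{\xi:|\xi|=m,\ \langle a,\xi\rangle\ge t\}
  =\{\xi:|\xi|=m,\ \|\xi-\zeta\|^2\le\rho\}.
$$

\emph{Step 1: the explicit bound.} If $v=0$, then $|F|\le1$. Otherwise put
$$
 b=\frac12\log\frac{1-v}v,\qquad
 \beta=\frac{2b}{1-2v}=\frac{2b}{\tanh b}\ge2,\qquad
 b_l=\beta\big(\zeta_l-\tfrac12\big).
$$
Since $\sum_l(\zeta_l-\frac12)^2=N/4-\rho=N(\frac12-v)^2$, we have
$\sum_lb_l^2=Nb^2$. The function $f(y)=\log\cosh\sqrt y$ is concave, because
$f'(y)=\tanh\sqrt y/(2\sqrt y)$ decreases. This fact also underlies the
inequality of \citet{KS1998}. Hence
$$
 \Delta:=Nf(b^2)-\sum_lf(b_l^2)\ge0 .
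$$
Let $\PP_*$ be the product law
$\PP_*(\xi)=\prod_le^{b_l(2\xi_l-1)}/(2\cosh b_l)$, and let
$U=t\langle a,\xi\rangle$. When $|\xi|=m$, we have
$\sum_lb_l(2\xi_l-1)=Nb(1-2v)+2\beta(U-t^2)$. Using
$\log(2\cosh b)-b(1-2v)=h(v)$, we obtain
\begin{equation}\label{eq:tilt}
 |F|=e^{Nh(v)-\Delta}\,\EE_*\big[e^{-2\beta(U-t^2)};\ U\ge t^2,\ |\xi|=m\big].
\end{equation}
Under $\PP_*$, the variance of $\xi_l$ is $V_l=\frac14e^{-2f(b_l^2)}$. As
$e^{-2f}$ is convex, $\sum_lV_l\ge\frac N4e^{-2f(b^2)}=\rho$. By
Lemma~\ref{lem:binom}(i),
\begin{equation}\label{eq:withdelta}
 |F|\le e^{Nh(v)-\Delta}\psi(\rho),
\end{equation}
which proves \eqref{eq:explicit}.

\emph{Step 2: the upper bound for $x\le1$.} We use the simplex bound of
\citet{RANKIN1955}. Distinct points of $F$ are at squared distance at least
two. If $F$ is non-empty, its mean squared distance from its centroid is
therefore at least $1-1/|F|$, and it is at most $\rho$. Here $j=1$ and
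$1-\rho=\delta+x^2/N\ge(\delta+1/N)/2$. Thus $|F|\le1/(1-\rho)\le2B$. This
suffices, since $vt^2\le1/4$.

For $x>1$, Lemma~\ref{lem:binom}(ii) gives
\begin{equation}\label{eq:stirling}
 e^{Nh(v)}\le v^{-j}(1-v)^{j-N}\le C\sqrt x\binom Nj .
\end{equation}

\emph{Step 3: the upper bound for $x>1$ and $v\le v_0$.} Let
$K=\{l:\zeta_l>1/2\}$ and $k=\min\{|K|,N-|K|\}$. Reflect the coordinates in $K$
by setting
$$
 (\eta_l,z_l)=
 \begin{cases}
 (1-\xi_l,\ 1-\zeta_l-v),&l\in K,\\
 (\xi_l,\ \zeta_l-v),&l\notin K.
 \end{cases}
$$
Then $z_l\le1/2$, and expanding the square gives
$$
 \|\xi-\zeta\|^2=\rho+(1-2v)(|\eta|-x)-2\sum_lz_l(\eta_l-v)+\|z\|^2 .
$$
Let $F_\ell$ consist of the $\xi\in F$ with $|\eta|=\ell$. With $X$ as in
Lemma~\ref{lem:sparse}, every point of $F_\ell$ satisfies
$$
 X\ge y_\ell:=(1-2v)(\ell-x)+\|z\|^2/5 .
$$

Give the $\eta_l$ independent Bernoulli$(v)$ laws. Partition the coordinates
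into $20$ possibly empty blocks, dividing each of $K$ and $K^c$ as evenly as
possible. The $20$ sums obtained from $X$ by omitting one block add up to
$19X$. On $F_\ell$, at least one of them is therefore $0.95y_\ell$ or more.

The conditions $|\xi|=m$ and $|\eta|=\ell$ determine both
$\sum_{l\in K}\eta_l$ and $\sum_{l\notin K}\eta_l$. Given the coordinates
outside a block, they thus prescribe two independent binomial counts inside it.
By Lemma~\ref{lem:binom}(i), these conditions have conditional probability at
most
$$
 \frac C{\sqrt{(1+v|K|)(1+v(N-|K|))}}\le\frac C{\sqrt{x(1+vk)}} .
$$
Let $G(y)$ be the supremum of $\PP(X\ge y)$ over all sums allowed in
Lemma~\ref{lem:sparse} for this $v$. A union bound over the blocks gives
$\PP(F_\ell)\le CG(0.95y_\ell)/\sqrt{x(1+vk)}$. Each point of $F_\ell$ has
probability $v^\ell(1-v)^{N-\ell}$. With $\omega=v/(1-v)$, inequality
\eqref{eq:stirling} now gives
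\begin{equation}\label{eq:levels}
 |F|\le\frac{C\binom Nj}{\sqrt{1+vk}}\sum_{\ell=0}^N\omega^{j-\ell}G(0.95y_\ell).
\end{equation}

Put $g=\lfloor\|z\|^2/5\rfloor$ and $r=\ell-j+g$. Then
$y_\ell\ge(1-2v)(r+\delta)$, so $0.95y_\ell\ge0.9(r+\delta)$ for $r\ge0$. Use
$G\le1$ for $r<0$ and Lemma~\ref{lem:sparse} for $r\ge0$. The sum in
\eqref{eq:levels} is at most
$$
 \omega^g\Big[\sum_{r<0}\omega^{-r}+\min\Big\{1,\frac{3v}\delta\Big\}
 +C\sum_{r\ge1}v^{-r}2^{-r}v^{r+1}\Big]
 \le\frac{C\omega^gv}{v+\delta}\le\frac{C\omega^g}{1+\delta N/j}.
$$

It remains to compare $k$ with $t^2$. The distance from $\zeta$ to the constant
vectors is $t$. The vector equal to $1-v$ on $K$ and $v$ elsewhere is at
distance $\|z\|$ from $\zeta$ and within $\sqrt k$ of a constant vector. Hence
$t^2\le2k+2\|z\|^2$, and so $1+vt^2\le2(1+vk)(1+\|z\|^2)$. Since
$\omega^g\sqrt{1+\|z\|^2}\le C$, we conclude that $|F|\le CB/\sqrt{1+vt^2}$.

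\emph{Step 4: the upper bound for $x>1$ and $v>v_0$.} Here $\beta\le C$,
$\rho\ge cN$ and $B\ge c\binom Nj$. By \eqref{eq:stirling}, it is enough to
show that
\begin{equation}\label{eq:dense}
 |F|\le\frac{Ce^{Nh(v)}}{\sqrt N(1+t)}.
\end{equation}
Let $d_l=ta_l$ and $J=\{l:|d_l|\le3\}$. Since $f'(b^2)=1/\beta$,
$$
 \Delta=\sum_l\Big\{f(b^2)+\frac{b_l^2-b^2}\beta-f(b_l^2)\Big\},
$$
and every term is nonnegative by concavity. With $y=|\zeta_l-\frac12|$, the
$l$th term is at least $\beta(y^2-\frac14-y)$. For $l\notin J$ we have
$y\ge\frac56|d_l|>2$, so this is at least $\frac78y^2\ge d_l^2/2$. Thus
$\Delta\ge\frac12\sum_{l\notin J}d_l^2$. If $t\le1$ or
$\sum_{l\notin J}d_l^2\ge t^2/2$, then \eqref{eq:dense} follows from
\eqref{eq:withdelta}.

Suppose that neither holds, and let $\bar d$ be the mean of the $d_l$ over $J$.
We have $|J^c|\le t^2/9\le N/36$. Since $\sum_ld_l=0$, the Cauchy--Schwarz
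inequality gives
$$
 \sum_{l\in J}(d_l-\bar d)^2
 =\sum_{l\in J}d_l^2-\frac1{|J|}\Big(\sum_{l\notin J}d_l\Big)^2
 \ge\frac{t^2}2-\frac{t^2}{70}\ge\frac{t^2}3 .
$$
Also $V_l\ge c$ for $l\in J$, because $|b_l|\le4\beta$ there. We now use
Esseen's smoothing argument. The function
$$
 \Big(\frac{\sin(u/12)}{u/12}\Big)^2
 =6\int_{-1/6}^{1/6}(1-6|\theta|)e^{\ii\theta u}\,d\theta
$$
is nonnegative and exceeds $1/2$ on $[0,1]$. Fourier inversion for $|\xi|$ and
Lemma~\ref{lem:binom}(i) therefore give, for every real $y$,
$$
 \PP_*(|\xi|=m,\ y\le U\le y+1)\le C\int_{-1/6}^{1/6}\int_{-\pi}^{\pi}
 \exp\Big\{-c\sum_{l\in J}\big(1-\cos(\phi+\theta d_l)\big)\Big\}\,d\phi\,d\theta .
$$
By periodicity in $\phi$, we may replace $d_l$ by $d_l-\bar d$. The arguments
of the cosine then lie in $[-\pi-1,\pi+1]$, where $1-\cos u\ge cu^2$. The sum
in the exponent is thus at least $c(N\phi^2+t^2\theta^2)$, and the integral is
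at most $C/(t\sqrt N)$. Summing over $y=t^2,t^2+1,\ldots$ in \eqref{eq:tilt}
proves \eqref{eq:dense}.

\emph{Step 5: the lower bound.} Let $\rho_-=(j-1)(N-j+1)/N$ and
$k=\lfloor1/(\delta+2j/N)\rfloor$. We have
\begin{equation}\label{eq:gap}
 \rho-\rho_-=(1-\delta)\Big(1-\frac{x+j-1}N\Big)\in[0,1],\qquad
 B\le\binom N{j-1}\frac N{j+\delta N}.
\end{equation}
If $k\le1$, then $j+\delta N>N/4$, so $B\le4\binom N{j-1}$.
Lemma~\ref{lem:twolevel}, applied with $j-1$, gives the claim, since
$(j-1)/N\le v$ and $t_{j-1}^2=t^2+\rho-\rho_-\le t^2+1$.

Now let $k\ge2$, so that $kj\le N/2$ and $j\le N/4$. Reserve $k$ coordinates,
place exactly one $1$ among them, and give the centre the value $1/k$ there.
This offers $k$ choices, each contributing $1-1/k$ to the squared distance. On
the remaining coordinates apply Lemma~\ref{lem:twolevel} with
$$
 N'=N-k,\qquad m'=m-1,\qquad j'=j-1 .
$$
Its hypothesis $j'\le m'\le N'-j'$ holds because $k+j\le kj+1\le N/2+1$. By
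\eqref{eq:gap}, the total squared radius is at most
$$
 \rho_-+1-1/k\le\rho_-+1-\delta-2j/N\le\rho .
$$
In the lemma, $j'/N'\le2v$ and $t_{j'}^2\le m-j\le4t^2$, the last step because
$t^2=(m-x)(N-m-x)/N$. A union bound gives
$\binom{N-k}{j-1}\ge(1-k(j-1)/N)\binom N{j-1}\ge\frac12\binom N{j-1}$. Finally,
$k\ge N/(4(j+\delta N))$. Hence
$$
 M(N,m,\rho)\ge\frac{ck\binom N{j-1}}{\sqrt{1+vt^2}}
 \ge\frac{cB}{\sqrt{1+vt^2}}.\qedhere
$$
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:degree}]
Choose $\varepsilon>0$ so small that
$t':=t-\varepsilon\sum_l|w_l|>(\sum_{l<r}w_l^2)^{1/2}$. Call an index $k$ large
if $|a_k|>\varepsilon$. There are at most $\varepsilon^{-2}$ large indices. If
$S\ge t$, the large indices among $\pi(1),\ldots,\pi(m)$ contribute at least
$t'$ to $S$. By the Cauchy--Schwarz inequality, there must be at least $r$ of
them. This has probability $O(N^{-r})$, uniformly in $a$. Conversely, take
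$\lambda=(w_1,\ldots,w_r,0,\ldots,0)$. With probability at least $N^{-r}$, the
permutation fixes $1,\ldots,r$, and then
$S=(\sum_{l\le r}w_l^2)^{1/2}+O(1/N)>t$ for large $N$.

For unit weights, let $b=\lfloor1/(t^2-r+1)\rfloor$. Decrease $\varepsilon$ so
that $1/(t'^2-r+1)<b+1$. Selecting more than $r$ large indices has probability
$O(N^{-r-1})$. Let $A_1,\ldots,A_g$ be the $r$-sets of large indices on which
$a$ sums to at least $t'$. Two of them share at most $r-1$ elements, so
$$
 g^2t'^2\le\Big\|\sum_{k=1}^g\one_{A_k}\Big\|^2\le gr+g(g-1)(r-1).
$$
This forces $g\le b$. Each $A_k$ is selected with probability
$\binom mr/\binom Nr$, which gives the upper limit. For the lower limit, let
$\lambda$ have $r-1$ entries equal to $1$, then $b$ entries equal to $1/b$, and
zeros elsewhere. With probability $(1+o(1))b\binom mr/\binom Nr$, all of the
first group and at least one of the second are selected. In that event
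$S\ge\sqrt{r-1+1/b}-O(1/N)$, which exceeds $t$ for large $N$.
\end{proof}

\section{Validity of the Gaussian Approximation}
\label{app:gauss}

\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
Put $r=t/\sigma$, $y_0=(1-2p)^2$ and $y=(1-2v)^2=y_0+(1-y_0)r^2$. Then
$(N-2m)^4/N^3=Ny_0^2$. We have $h(v)=\log2-H(y)$, where
$H(y)=\sum_{k\ge1}y^k/(2k(2k-1))$. This series gives
$$
 H'\ge\frac12,\qquad\frac16\le H''(y)\le\frac1{4(1-y)} .
$$
Let $\Lambda(t)$ be the ratio in the corollary, and define
$$
 D(y)=\frac{y-y_0}{2(1-y_0)}-H(y)+H(y_0)=\frac{r^2}2-h(p)+h(v).
$$
The normal tail satisfies
$\bar\Phi(r\sqrt{N-1})\asymp e^{-Nr^2/2}/(1+r\sqrt N)$. If $y\le3/4$, then $v$
and $p$ are bounded away from zero. In that range, \eqref{eq:binary} and
Stirling's formula give $\Lambda(t)\asymp e^{ND(y)}$. For all $y$,
\eqref{eq:explicit} gives $\Lambda(t)\le CNe^{ND(y)}$.

For the upper bound, the case $y_0>1/2$ follows from
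$\Lambda(t)\le1/\bar\Phi(\sqrt N)\le Ce^N$. If $y_0\le1/2$, Taylor's formula
gives
$$
 D(y)\le\frac{y_0r^2}2-\frac{r^4}{48}\le6y_0^2-\frac{r^4}{96}.
$$
This settles the range $y\le3/4$. When $y>3/4$ we have $r^2>1/2$, and the last
term absorbs the factor $N$.

For the lower bound, suppose first that $0<y_0\le0.64$. Then
$$
 D'(y_0)=\frac12\sum_{k\ge0}\Big(1-\frac1{2k+1}\Big)y_0^k\ge\frac{y_0}3 .
$$
At $y=7y_0/6<3/4$ we get $D(y)\ge y_0^2/18-y_0^2/72=y_0^2/24$, as required. If
$y_0=0$, let $t\downarrow0$. If $y_0>0.64$, then $p<0.1$ and
$Q_w(\sigma)=1/\binom Nm\ge e^{-Nh(0.1)}\ge e^{-N/3}$. Hence
$\Lambda(\sigma)\ge ce^{N/6}$.
\end{proof}

\end{document}
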